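# Dual convergence for penalty proximal point algorithms: a counterexample and a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A preprint of Alvarez, Carrasco and Champion states that, in differentiable convex programming, the multipliers of a convergent penalty proximal point method tend to the $\theta^*$-center of the dual optimal set, and that the primal iterates admit a partial first order expansion. We show that this statement is false, even for exact iterations with the exponential penalty. We then keep their standing assumptions, which include primal convergence, vanishing approximate subgradients and a nonempty bounded dual optimal set. Under them we give a short proof that the conclusion holds if and only if certain linearization errors of the constraints are negligible with respect to the penalty parameter. This yields their linear programming theorem in full. It also yields their nonlinear statement under a constant rank condition or, for penalties bounded from below, under a stronger condition on the step sizes.

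**Keywords.** Convex programming, proximal point algorithm, penalty methods, Lagrange multipliers.

## 1 Introduction

We work with the convex program

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\}.$$

The functions $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ are convex and differentiable, hence $C^1$, and the solution set $S(P)$ is nonempty and bounded. For $r>0$ the penalized objective is

$$f_r(x):=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),$$

where, for some $\kappa\in[0,+\infty]$,

- $\theta$ is strictly convex and $C^1$ on $]-\infty,\kappa[$, and equals $+\infty$ elsewhere;
- $\theta'$ increases from $0$ to $+\infty$ on this interval.

Thus $\theta'$ extends to an increasing homeomorphism from $[-\infty,\kappa]$ onto $[0,+\infty]$, which we also denote by $\theta'$. The usual examples are $e^u$, $-\ln(-u)$ and $-1/u$.

Alvarez, Carrasco and Champion [2] study the inexact scheme

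$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f_{r_k}(x^k+e^k),\tag{Penalty-PPA}$$

where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential, together with the multipliers

$$\lambda_i^k:=\theta'\big(f_i(y^k)/r_k\big),\qquad y^k:=x^k+e^k.\tag{1}$$

Their main result, [2, Theorem 4.1], takes $x^k\to x^\infty$ and $g^k\to0$ for granted. Under mild further hypotheses, recalled in §2, it asserts that $\lambda^k$ converges to a particular dual solution, the $\theta^*$-center, and that a certain projection of $(y^k-x^\infty)/r_k$ converges as well.

**That theorem is false as stated, so it cannot be proved at full strength.** Example 2.1 satisfies all its hypotheses and violates both conclusions. What we prove instead is the exact extent to which it is true. Under the hypotheses of [2], its conclusion holds if and only if

$$f_i(y^k)-f_i(x^\infty)-\langle\nabla f_i(x^\infty),y^k-x^\infty\rangle=o(r_k)$$

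for each constraint $i$ that has a positive multiplier in some dual solution. For affine constraints the left side is zero, so the linear theorem [2, Theorem 4.4] follows with no added assumption.

The argument in [2] combines the Brøndsted–Rockafellar theorem, projections onto moving subspaces and a Lyapunov inequality for the recursion. Even in the linear case it relies on such an inequality. Our proof of the corrected theorem uses none of these. After two elementary lemmas, it consists of one identity and the monotonicity of $\theta'$.

Dual convergence of proximal penalty methods for linear programs was obtained earlier in [4, 6], with more general step sizes than in [2] and other restrictions on the parameters. The $\theta^*$-center comes from the study of exact dual paths [5, 7]. Our way of identifying the limit, by pairing the slacks with a difference of two dual solutions, adapts the classical argument for central trajectories in linear programming; see for instance [1, 7].

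The authors of [2] later published the article [3]. Its abstract announces dual convergence under a condition on the primal objective values, with an application to penalty proximal algorithms. We have seen only that abstract. Our counterexample concerns the statement in [2], and we claim no priority for the sufficient conditions of Proposition 4.4, which may overlap with [3].

Section 2 gives the framework and the counterexample, and §3 contains the two lemmas. The corrected theorem and its linear and nonlinear consequences are in §4. The examples of §5 show that two restrictions made in §4.3 cannot be dropped.

## 2 The framework and a counterexample

Let $L(x,\lambda):=f_0(x)+\sum_{i=1}^m\lambda_if_i(x)$, and let $S(D)$ be the solution set of the dual problem $\max_{\lambda\ge0}\inf_xL(x,\lambda)$. The hypotheses of [2, Theorem 4.1] are:

- (H$_0$) $x^k\to x^\infty\in S(P)$ and $g^k\to0$;
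- (H$_1$) $r_k\to0$ and $\varepsilon_k\to0$;
- (H$_2$) $\eta^k\to0$ and $e^k\to0$;
- (H$_3$) $h_k\ge h>0$;
- (H$_4$) $\varepsilon_k/r_k\to0$;
- (H$_5$) $S(D)$ is nonempty and bounded;

together with the boundedness of $(r_k/r_{k-1})$, and Slater's condition when $\kappa=0$.

Set $a_i:=\nabla f_i(x^\infty)$ and $A:=\{i\ge1\mid f_i(x^\infty)=0\}$. A convex program with a nonempty bounded solution set has no duality gap [11, Theorem 30.4]. Hence $S(D)$ is the set of Karush–Kuhn–Tucker multipliers at $x^\infty$:

$$S(D)=\Big\{\mu\in\mathbb R^m_+\ \Big|\ \mu_i=0\text{ for }i\notin A,\quad a_0+\sum_{i=1}^m\mu_ia_i=0\Big\}.\tag{2}$$

As in [2], define

$$I:=\{i\mid \mu_i>0\text{ for some }\mu\in S(D)\}\subset A,\qquad \mathbb F:=\operatorname{Span}\{a_i\mid i\in I\},$$

$$\Psi(v):=\langle a_0,v\rangle+\sum_{i\in I}\theta(\langle a_i,v\rangle),\qquad w^k:=\frac{y^k-x^\infty}{r_k}.$$

The *$\theta^*$-center* $\lambda^\theta$ is the minimizer of $\sum_{i\in I}\theta^*(\mu_i)$ over $S(D)$, where $\theta^*$ is the Fenchel conjugate of $\theta$. The vector $v^\infty$ is the minimizer of $\Psi$ over $\mathbb F$. Both are well defined by Lemma 3.2 below. The conclusion claimed in [2, Theorem 4.1] is

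$$\lambda^k\to\lambda^\theta\qquad\text{and}\qquad \operatorname{Proj}_{\mathbb F}(w^k)\to v^\infty.\tag{C}$$

**Example 2.1.** Take $\theta=\exp$, write $x=(s,t)\in\mathbb R^2$, and let

$$f_0=3s,\qquad f_1=\tfrac12t^2-s,\qquad f_2=-s.$$

Slater's condition holds, $S(P)=\{(0,0)\}$ and $S(D)=\{\mu\ge0\mid\mu_1+\mu_2=3\}$. Therefore $I=\{1,2\}$, $\mathbb F=\mathbb R\times\{0\}$ and $\Psi(s,0)=3s+2e^{-s}$, which gives

$$\lambda^\theta=\big(\tfrac32,\tfrac32\big),\qquad v^\infty=\big(-\ln\tfrac32,\,0\big).$$

Choose

$$x^k=(0,3^{-k}),\qquad r_k=\frac{9^{-k}}{2\ln2},\qquad h_k=1,\qquad \varepsilon_k=0,\qquad \eta^k=e^k=0.$$

Then $f_1(x^k)/r_k=\ln2$ and $f_2(x^k)=0$, so $\lambda^k=(2,1)$ and

$$g^k=\nabla f_{r_k}(x^k)=(3,0)+2(-1,3^{-k})+(-1,0)=(0,2\cdot3^{-k})=x^{k-1}-x^k.$$

Thus $(x^k)$ is an exact run of (Penalty-PPA), hypotheses (H$_0$)–(H$_5$) hold, and $r_k/r_{k-1}=1/9$. Yet for every $k$,

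$$\lambda^k=(2,1)\ne\lambda^\theta,\qquad\operatorname{Proj}_{\mathbb F}(w^k)=0\ne v^\infty.$$

The multipliers need not converge at all. For odd $k$, replace $x^k$ by the minimizer $r_kv^\infty$ of $f_{r_k}$, and let the recursion define $\eta^k$. The hypotheses still hold, and $\lambda^k$ alternates between $(2,1)$ and $(\frac32,\frac32)$.

**Remark 2.2.** The gap in [2] lies in Steps 2 and 3 of its §4.3. They use that cluster points of vectors taken in $\mathbb F^k:=\operatorname{Span}\{\nabla f_i(\tilde x^k)\mid i\in I\cup\{0\}\}$, where $\tilde x^k\to x^\infty$, belong to $\mathbb F$. This can fail when the rank drops in the limit. In Example 2.1 we have $\tilde x^k=x^k$ and $\mathbb F^k=\mathbb R^2$, while $w^k$ is unbounded and orthogonal to $\mathbb F$. This contradicts estimate (27) of [2].

From now on we retain only the following part of the hypotheses:

$$\begin{gathered}S(D)\text{ is nonempty and bounded},\qquad y^k\to x^\infty\in S(P),\qquad r_k\to0,\\ g^k\in\partial_{\varepsilon_k}f_{r_k}(y^k),\qquad g^k\to0,\qquad \varepsilon_k/r_k\to0.\end{gathered}\tag{H}$$

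There is a simple reason to leave out the recursion. Any sequence satisfying (H) is a run of (Penalty-PPA) satisfying (H$_0$)–(H$_5$): take $x^k=y^k$, $e^k=0$, $h_k=1$ and $\eta^k=y^k-y^{k-1}+g^k$.

## 3 Preliminaries on duality

The two lemmas of this section correspond to the results of [2, §3], and we prove them in full. The second proof is essentially the one given there.

By (2) and the boundedness of $S(D)$, no nontrivial nonnegative combination of the $a_i$, $i\in A$, vanishes. Gordan's alternative then provides $\bar z\in\mathbb R^d$ with

$$\langle a_i,\bar z\rangle<0\qquad\text{for all }i\in A.\tag{3}$$

We write $u_i^k:=f_i(y^k)/r_k$, so that $\lambda_i^k=\theta'(u_i^k)$.

### 3.1 Cluster points of the multipliers

**Lemma 3.1.** *Under* (H), *the sequence $(\lambda^k)$ is bounded and its cluster points belong to $S(D)$.*

*Proof.* Consider a subsequence along which each $u_i^k$ has a limit $u_i\in[-\infty,\kappa]$, and put $\mu_i:=\theta'(u_i)\in[0,+\infty]$. It suffices to show that $\mu$ is finite and lies in $S(D)$. For $i\notin A$ we have $u_i=-\infty$ and $\mu_i=0$.

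Let $z$ satisfy $\langle a_i,z\rangle<0$ whenever $u_i=\kappa$. Fix a small $t>0$ and set $z^k:=y^k+tr_kz$. As $f_i$ is $C^1$,

$$f_i(z^k)/r_k\to u_i+t\langle a_i,z\rangle.$$

Either $\kappa=+\infty$ or these limits are all below $\kappa$, so $f_{r_k}$ is differentiable at $z^k$ for large $k$. The definition of $g^k$ and convexity give

$$\langle g^k,z\rangle-\frac{\varepsilon_k}{tr_k}\le\frac{f_{r_k}(z^k)-f_{r_k}(y^k)}{tr_k}\le\langle\nabla f_{r_k}(z^k),z\rangle.$$

Letting $k\to\infty$ and then $t\to0$, we obtain

$$0\le\langle a_0,z\rangle+\sum_{i=1}^m\mu_i\langle a_i,z\rangle,$$

where an infinite $\mu_i$ contributes $-\infty$. By (3) we may take $z=\bar z$, so every $\mu_i$ is finite. Then no $u_i$ equals $\kappa$, every $z$ is allowed, and $a_0+\sum_i\mu_ia_i=0$. ∎

### 3.2 The $\theta^*$-center

**Lemma 3.2.** *Assume* (H$_5$). *Then $v^\infty$ and $\lambda^\theta$ exist and are unique. With $\bar u_i:=\langle a_i,v^\infty\rangle$, one has $\lambda_i^\theta=\theta'(\bar u_i)>0$ for all $i\in I$.*

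*Proof.* By averaging, choose $\nu\in S(D)$ with $\nu_i>0$ for all $i\in I$. Then $a_0=-\sum_{i\in I}\nu_ia_i\in\mathbb F$ and

$$\Psi(v)=\sum_{i\in I}\big[\theta(\langle a_i,v\rangle)-\nu_i\langle a_i,v\rangle\big].$$

Each function $u\mapsto\theta(u)-\nu_iu$ is strictly convex and has a critical point, so it is coercive. The map $v\mapsto(\langle a_i,v\rangle)_{i\in I}$ is injective on $\mathbb F$. Hence $\Psi$ is strictly convex and coercive on $\mathbb F$, and it is finite at $\operatorname{Proj}_{\mathbb F}(\bar z)$.

If $\kappa<+\infty$, give $\theta$ its limiting value at $\kappa$ for the moment, so that $\Psi$ is lower semicontinuous. Then $\Psi$ has a unique minimizer $v^\infty$ on $\mathbb F$. No $\bar u_i$ equals $\kappa$, since otherwise the slope of $\Psi$ at $v^\infty$ in the direction $\operatorname{Proj}_{\mathbb F}(\bar z)$ would be $-\infty$.

The gradient $\nabla\Psi(v^\infty)=a_0+\sum_{i\in I}\theta'(\bar u_i)a_i$ lies both in $\mathbb F$ and in $\mathbb F^\perp$, so it is zero. The vector with entries $\theta'(\bar u_i)$ on $I$ and $0$ elsewhere is therefore in $S(D)$. Finally, for $\mu\in S(D)$, Fenchel's inequality and (2) give

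$$\sum_{i\in I}\theta^*(\mu_i)\ge\sum_{i\in I}\big[\mu_i\bar u_i-\theta(\bar u_i)\big]=-\Psi(v^\infty),$$

with equality exactly when $\mu_i=\theta'(\bar u_i)$ for all $i\in I$. ∎

## 4 Convergence to the $\theta^*$-center

### 4.1 The main result

For $i\in I\cup\{0\}$, introduce the scaled linearization error

$$c_i^k:=\frac{f_i(y^k)-f_i(x^\infty)-\langle a_i,y^k-x^\infty\rangle}{r_k}\ \ge0.$$

For $i\in I$ this reads $c_i^k=u_i^k-\langle a_i,w^k\rangle$.

**Theorem 4.1.** *Assume* (H), *as is the case for any run of* (Penalty-PPA) *satisfying* (H$_0$)–(H$_5$).

(a) *$\lambda^k\to\lambda^\theta$ if and only if $L(y^k,\mu)-L(y^k,\nu)=o(r_k)$ for all $\mu,\nu\in S(D)$.*

(b) *The full conclusion* (C) *holds if and only if $c_i^k\to0$ for all $i\in I$.*

Being an equivalence, (b) covers every instance in which the claim of [2] is true. In Example 2.1, $c_1^k=\ln2$ for all $k$.

*Proof.* Let $\mu\in S(D)$. By (2), $\sum_{i\in I}(\mu_i-\lambda_i^\theta)a_i=0$. Pairing this relation with $v^\infty$ and with $w^k$ gives

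$$\sum_{i\in I}(\mu_i-\lambda_i^\theta)(u_i^k-\bar u_i)\;=\;\frac{L(y^k,\mu)-L(y^k,\lambda^\theta)}{r_k}\;=\;\sum_{i\in I}(\mu_i-\lambda_i^\theta)\,c_i^k.\tag{4}$$

(a) If $\lambda^k\to\lambda^\theta$, then $u_i^k\to\bar u_i$ for $i\in I$, so (4) tends to $0$ for every $\mu\in S(D)$.

Conversely, suppose that (4) tends to $0$ for every $\mu\in S(D)$. By Lemma 3.1 we may take for $\mu$ any cluster point of $(\lambda^k)$. Along the corresponding subsequence, $\theta'(u_i^k)\to\mu_i$, while $\theta'(\bar u_i)=\lambda_i^\theta$. Since $\theta'$ is strictly increasing, each term on the left of (4) with $\mu_i\ne\lambda_i^\theta$ has a limit in $]0,+\infty]$. The other terms are zero. Hence $\mu_i=\lambda_i^\theta$ on $I$, and both vectors vanish outside $I$. The bounded sequence $(\lambda^k)$ thus has $\lambda^\theta$ as its only cluster point.

(b) If $c_i^k\to0$ for all $i\in I$, then $\lambda^k\to\lambda^\theta$ by (4) and (a). Moreover, whenever $\lambda^k\to\lambda^\theta$,

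$$\langle a_i,w^k-v^\infty\rangle=(u_i^k-\bar u_i)-c_i^k=o(1)-c_i^k\qquad(i\in I).$$

As these $a_i$ span $\mathbb F$, the convergence $\operatorname{Proj}_{\mathbb F}(w^k)\to v^\infty$ is then equivalent to $c_i^k\to0$ for all $i\in I$. ∎

### 4.2 The linear case

**Corollary 4.2.** *Assume* (H). *If $f_i$ is affine for every $i\in I$, then* (C) *holds.*

*Proof.* We have $c_i^k=0$ for all $i\in I$. ∎

This contains [2, Theorem 4.4], including the case $\varepsilon_k>0$, which [2] derives from its Theorem 4.1. The objective may be nonlinear, and neither (H$_3$) nor a bound on $r_k/r_{k-1}$ is needed.

### 4.3 The nonlinear case

We now verify the criteria of Theorem 4.1 in two situations. The first restricts the data by a constant rank condition of the kind introduced by Janin [10]. The hypothesis of part (b) rules out the drop in rank described in Remark 2.2.

**Corollary 4.3.** *Assume* (H).

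(a) *If $(\nabla f_i(x))_{i\in I}$ has constant rank near $x^\infty$, then $\lambda^k\to\lambda^\theta$.*

(b) *If $(\nabla f_i(x))_{i\in I\cup\{0\}}$ has constant rank near $x^\infty$, then* (C) *holds.*

*Proof.* We may assume $I\neq\emptyset$. Choose $B\subset I$ such that $(a_j)_{j\in B}$ is a basis of $\mathbb F$, and complete $f_B:=(f_j)_{j\in B}$ to a $C^1$ coordinate system at $x^\infty$. Near $x^\infty$, the gradients indexed by $B$ span those indexed by $I$. In case (b) they also span $\nabla f_0$, because $a_0\in\mathbb F$. Hence each $f_i$ with $i\in I$, and also $f_0$ in case (b), is locally a $C^1$ function of $f_B$ alone.

Since $f_B(x^\infty)=0$, any linear combination $\varphi$ of these functions with $\nabla\varphi(x^\infty)=0$ satisfies

$$\frac{\varphi(y^k)-\varphi(x^\infty)}{r_k}=o(U_k),\qquad U_k:=\sum_{i\in I}|u_i^k|.\tag{5}$$

Taking $\varphi=L(\cdot,\mu)-L(\cdot,\lambda^\theta)$ shows that (4) is $o(U_k)$ for each $\mu\in S(D)$.

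Suppose that $U_k\to\infty$ along a subsequence. By Lemma 3.1 we may assume that $\lambda^k\to\mu\in S(D)$ along it. Then $u_i^k$ is bounded if $\mu_i>0$ and tends to $-\infty$ if $\mu_i=0$. The left side of (4) is therefore at least $(\min_{i\in I}\lambda_i^\theta)\,U_k-O(1)$, a contradiction. So $(U_k)$ is bounded, (4) tends to $0$, and Theorem 4.1(a) applies.

In case (b), apply (5) to $\varphi=L(\cdot,\lambda^\theta)$. This gives $c_0^k+\sum_{i\in I}\lambda_i^\theta c_i^k\to0$. All terms are nonnegative and $\lambda_i^\theta>0$ on $I$, so Theorem 4.1(b) applies. ∎

The second situation allows arbitrary data and restricts the penalty and the algorithm instead.

**Proposition 4.4.** *Assume* (H), *and let $\theta$ be bounded from below. Then* (C) *holds under any one of the following conditions:*

(i) $f_{r_k}(y^k)-\inf f_{r_k}=o(r_k)$;

(ii) $g^k=O(r_k)$;

(iii) *$y^k=x^k+e^k$ comes from* (Penalty-PPA), *$(r_k)$ is nonincreasing, and*

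$$\Big(1-\frac{r_k}{r_{k-1}}\Big)+\|\eta^k+e^k-e^{k-1}\|+\frac{\varepsilon_k}{r_k}=O(h_kr_k).$$

In particular, *when $\theta$ is bounded from below, the theorem of* [2] *becomes true if* (H$_3$) *is replaced by $h_kr_k\ge h>0$*. Indeed, (ii) then holds because $g^k=(x^{k-1}-x^k+\eta^k)/h_k$. Condition (iii) covers exact iterations with $h_k\ge h>0$ and $r_k$ proportional to $k^{-\alpha}$, $0<\alpha\le1$.

*Proof.* Adding a constant to $\theta$, we may assume that $\inf\theta=0$. We use a variant of the rescaled functions of [2, §4.3]:

$$\Phi_k(v):=\frac{f_{r_k}(x^\infty+r_kv)-f_0(x^\infty)}{r_k},\qquad E_k:=\Phi_k(w^k)-\Psi(v^\infty).$$

In $\Phi_k(w^k)$, drop the penalty terms with $i\notin I$, and bound the others by $\theta(u_i^k)\ge\theta(\bar u_i)+\lambda_i^\theta(u_i^k-\bar u_i)$. With (2), this gives

$$E_k\ge\sum_{i\in I}\lambda_i^\theta c_i^k\ge0.$$

By Theorem 4.1(b), it is enough to prove that $E_k\to0$.

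The Goldman–Tucker theorem [8] states that a solvable linear program has a strictly complementary primal-dual pair of solutions. Apply it to $\min\{\langle a_0,z\rangle\mid\langle a_i,z\rangle\le0,\ i\in A\}$, whose dual solutions are described by (2). We get $z^*$ with $\langle a_i,z^*\rangle=0$ for $i\in I\cup\{0\}$ and $\langle a_i,z^*\rangle<0$ for $i\in A\setminus I$. For $v_M:=v^\infty+Mz^*$ with $M$ large,

$$\lim_{k\to\infty}\Phi_k(v_M)=\Psi(v^\infty)+\sum_{i\in A\setminus I}\theta(\langle a_i,v_M\rangle),\tag{6}$$

and the last sum tends to $0$ as $M\to\infty$.

Under (i), $\Phi_k(w^k)\le\Phi_k(v_M)+o(1)$, so (6) gives $E_k\to0$.

For (ii), write the $\varepsilon_k$-subgradient inequality as

$$\Phi_k(w^k)\le\Phi_k(v)+\langle g^k,w^k-v\rangle+\varepsilon_k/r_k\qquad(v\in\mathbb R^d).\tag{7}$$

Put $G_k:=\|g^k\|/r_k$, so that $|\langle g^k,w^k\rangle|\le G_k\|y^k-x^\infty\|$. By (6) and (7), $E_k\to0$ along every subsequence on which $G_k$ is bounded. This settles (ii).

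Assume (iii). Convex difference quotients are monotone and $f_i(x^\infty)\le0$ for $i\ge1$, so $\Phi_k\le\Phi_{k-1}$. The recursion gives

$$r_k(w^k-w^{k-1})=y^k-y^{k-1}+\Big(1-\frac{r_k}{r_{k-1}}\Big)(y^{k-1}-x^\infty)=-h_kg^k+O(h_kr_k).$$

Taking $v=w^{k-1}$ in (7), we find a constant $C$ such that

$$E_k\le E_{k-1}-h_kr_k\,(G_k^2-CG_k-C).$$

Hence there is $G$ such that $E_k\le E_{k-1}-h_kr_k$ whenever $G_k>G$. Since $r_k\to0$, the series $\sum(1-r_k/r_{k-1})$ diverges, and by (iii) so does $\sum h_kr_k$. As $E_k\ge0$, the set $\{k\mid G_k\le G\}$ must be infinite. Along this set $E_k\to0$, and at every other index $E_k\le E_{k-1}$. Therefore $E_k\to0$. ∎

## 5 Illustrations

We close with two examples on the limits of Proposition 4.4.

**Example 5.1** (the range $\alpha\le1$ cannot be enlarged). Let $\alpha>1$ and $p:=2\alpha/(\alpha-1)$. In Example 2.1, replace $f_1$ by $|t|^p/p-s$. This leaves $S(P)$, $S(D)$ and $\lambda^\theta$ unchanged. Set

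$$t_k=k^{-(\alpha-1)/2},\qquad x^k=(0,t_k),\qquad r_k=\frac{k^{-\alpha}}{p\ln2}.$$

Again $\lambda^k=(2,1)$, and $g^k=\nabla f_{r_k}(x^k)=(0,2k^{-(\alpha+1)/2})$. For $k\ge2$ the iteration is exact, with step size

$$h_k=\tfrac12(t_{k-1}-t_k)\,k^{(\alpha+1)/2}\ge\frac{\alpha-1}{4}.$$

All the hypotheses of [2] hold, and $\lambda^k\not\to\lambda^\theta$.

**Example 5.2** (the lower bound on $\theta$ cannot be omitted). Take $\theta(u)=-\ln(-u)$ and

$$f_0=s,\qquad f_1=t^2-s,\qquad f_2=-s,\qquad f_3=-t.$$

Slater's condition holds and $S(P)=\{(0,0)\}$. Also $S(D)=\{\mu\ge0\mid\mu_1+\mu_2=1,\ \mu_3=0\}$, so $\lambda^\theta=(\frac12,\frac12,0)$. At the point

$$x(r)=\big(5r/2,\ \sqrt{5r/6}\big)$$

the multipliers are $\big(\frac35,\frac25,\sqrt{6r/5}\big)$, and substitution gives $\nabla f_r(x(r))=0$.

For any $r_k\downarrow0$, take $x^k=x(r_k)$, $g^k=e^k=0$, $\varepsilon_k=0$, $\eta^k=x^k-x^{k-1}$ and $h_k=1/r_k$. Then (H$_0$)–(H$_5$) and all of (i)–(iii) hold, but

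$$\lambda^k\to\big(\tfrac35,\tfrac25,0\big)\ne\lambda^\theta.$$

So even the exact dual path can miss the $\theta^*$-center. Strict complementarity fails in this example, which parallels the phenomenon found for semidefinite programs by Halická, de Klerk and Roos [9].
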